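# INTERPOLATION FOR LINE SEARCH: A SHORT PROOF OF THE LOCAL R-RATE AND A CORRECTION TO THE Q-RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Barzilai and Ben-Tal concerns line searches that interpolate $s$ pieces of data at each of $n+1$ points, where $s(n+1)\ge3$. It asserts that if the functions involved are smooth and the coefficients of the error recursion are bounded, then the iterates converge locally, with Q- and R-rates at least a number $p$ depending only on $n$ and $s$. Under the same hypotheses, we obtain convergence and the R-rate from the product rule, Rolle's theorem and one induction. This also gives the Q-rate for $n=0$. For every $n\ge1$ the assertion on the Q-rate is false, even for polynomial interpolation of a smooth, strongly convex function. We prove a corrected form: under the same hypotheses, the Q-rate equals $p$ unless the errors $e_i$ decay so fast that $|e_i|^{1/p^i}\to0$.

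**KEY WORDS:** Line search, Nonpolynomial interpolation, Convergence rates, Q-order, R-order

## 1. INTRODUCTION

A line search approximates a solution $\alpha$ of

$$f'(x)=0. \tag{1}$$

Interpolation methods do so by replacing $f$ with a model. Fix integers $n\ge0$ and $s\ge1$ with $r=s(n+1)\ge3$. At step $i\ge n$, a function $T_i$ is taken from a given family so that

$$T_i^{(k)}(x_{i-j})=f^{(k)}(x_{i-j}),\qquad 0\le j\le n,\quad 0\le k\le s-1, \tag{2}$$

and the next iterate is found from

$$T_i'(x_{i+1})=0. \tag{3}$$

Polynomials of degree less than $r$ give Newton's method ($n=0$, $s=3$), the Quadratic Fit ($n=2$, $s=1$) and the Cubic Fit ($n=1$, $s=2$).

Write $e_i=x_i-\alpha$. We measure convergence by the orders of Ortega and Rheinboldt [8, chapter 9]. The *R-rate* is the supremum of those $t>1$ for which $\limsup|e_i|^{1/t^i}<1$. The *Q-rate* is the supremum of those $t>1$ for which $|e_{i+1}|/|e_i|^t$ is bounded. An empty supremum is taken to be 1.

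Traub [13] developed the rate analysis for root finding, and Tamir [11, 12] adapted it to polynomial line search. Brent [3, chapter 3] treated a class of methods containing the Quadratic Fit, and Bjørstad and Nocedal [2] treated a conic model. Barzilai and Ben-Tal [1, Theorem 5] allow an arbitrary family. Assuming that two sequences of coefficients $M_i$, $N_i$ are bounded, they assert local convergence with Q- and R-rates at least the positive root $p$ of

$$t^{n+1}-(s-1)t^n-s\sum_{j=0}^{n-1}t^j=0. \tag{4}$$

More recently, Cassel [4] reached the same exponents for barycentric schemes by examining leading error terms.

The proof in [1] derives an error recursion from Ostrowski's remainder formula and an extension of Ralston's differentiation theorem [10] to multiple nodes. It then argues that $e_i\to0$, and next that $e_{i+1}/e_i\to0$, appealing to [3] when $s=1$. This reduces the recursion to a single term, to which Traub's theory of difference equations is applied.

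Our proof uses none of these results. The recursion is the product rule at the single point $\alpha$. It need not be reduced to one term, because all its terms obey the same bound once the errors are replaced by a decreasing majorant. Convergence and rate then come from one induction, with no division into cases. Comparison with a majorant of the form $\rho^{p^i}$ is a classical device (see [8, section 9.2] and [3, chapter 3]), as is the use of Rolle's theorem below. The saving comes from applying the comparison directly to the unreduced recursion.

Section 2 contains this proof, which gives convergence, the R-rate, and the Q-rate for $n=0$. The remaining assertion of [1, Theorem 5], the Q-rate for $n\ge1$, is false as stated. Section 3 proves a corrected version, and section 4 gives counterexamples for all $n\ge1$ and $r\ge3$. Section 2 does not depend on either. All references to [1] are to the 1981 report.

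## 2. CONVERGENCE AND R-RATE OF INTERPOLATION ALGORITHMS

Equation (4) can be written as $1=(s-1)t^{-1}+s\sum_{j=1}^n t^{-j-1}$. On $t>0$ the right side decreases strictly to 0, and at $t=1$ it equals $r-1>1$. So the positive root $p$ is unique, $p>1$, and

$$p^{i+1}=s\sum_{j=0}^n p^{i-j}-p^i. \tag{5}$$

Let $\alpha$ solve (1), and let $J=[\alpha-L,\alpha+L]$. We work in the setting in which [1, Theorem 1] defines $M_i$ and $N_i$.

**Assumption 1.** We have $r\ge3$. The functions $f$ and $T_i$ are of class $C^{r+1}$ on $J$, and $T_i''\ne0$ there. The iterates lie in $J\setminus\{\alpha\}$, and the $n+1$ nodes of each step are distinct.

For a given step $i$, put

$$h=f-T_i,\qquad W(t)=\prod_{j=0}^n(t-x_{i-j})^s.$$

Let $u$ and $v$ be the value and the derivative of $h/W$ at $\alpha$, and let $w=-T_i'(\alpha)/e_{i+1}$.

**Theorem 1.** Under Assumption 1,

$$u=\frac{h^{(r)}(\xi)}{r!},\qquad v=\frac{h^{(r+1)}(\eta)}{(r+1)!},\qquad w=T_i''(\theta) \tag{6}$$

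for some $\xi,\eta,\theta$ in the interval spanned by $\alpha,x_{i-n},\dots,x_{i+1}$. With $M_i=(-1)^{r-1}su/w$ and $N_i=(-1)^rv/w$, we have

$$e_{i+1}=\Big(M_i\sum_{k=0}^n\frac1{e_{i-k}}+N_i\Big)\prod_{j=0}^n e_{i-j}^s. \tag{7}$$

*Proof.* The functions $h-uW$ and $h-(u+v(t-\alpha))W$ vanish to order $s$ at each node. At $\alpha$ they vanish to order one and two respectively. They therefore have at least $r+1$ and $r+2$ zeros, counted with multiplicity. Since $W$ is monic of degree $r$, Rolle's theorem gives the first two formulas in (6). The third follows from (3) and the mean value theorem.

Since $f'(\alpha)=0$, the product rule applied to $h=(h/W)W$ gives

$$we_{i+1}=h'(\alpha)=uW'(\alpha)+vW(\alpha).$$

This is (7), because $W(\alpha)=(-1)^r\prod_j e_{i-j}^s$ and $W'(\alpha)=-sW(\alpha)\sum_k 1/e_{i-k}$. □

These $M_i$, $N_i$ are exactly the coefficients of [1]. Indeed, equations (13) and (14) there read $h=uW$ and $h'=uW'+vW$ at $t=\alpha$, and these relations determine $u$ and $v$.

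We come to the main theorem.

**Theorem 2.** Let Assumption 1 hold, and let $|M_i|,|N_i|\le B$ for all $i$. Define $c>0$ by $c^{r-2}=(n+2)B$, and suppose that $L<\min(1,1/c)$. Then

$$c|e_i|\le(cL)^{p^{\,i-n}}\qquad(i\ge0). \tag{8}$$

Hence $x_i\to\alpha$ with R-rate at least $p$. Moreover, $|e_{i+1}|/|e_i|^{s-1}$ is bounded. For $n=0$, where $p=s-1$, the Q-rate is therefore also at least $p$.

*Proof.* At step $i$, choose $k\in\{0,\dots,n\}$ with $|e_{i-k}|$ smallest. The first factor in (7) has modulus at most $c^{r-2}/|e_{i-k}|$. So the positive numbers $a_i=-\log(c|e_i|)$ satisfy

$$a_{i+1}\ge s\sum_{j=0}^n a_{i-j}-a_{i-k}. \tag{9}$$

On the right, each $a_{i-j}$ has coefficient $s$ or $s-1$, which is nonnegative. In particular $a_{i+1}\ge(s-1)a_i$, which bounds $|e_{i+1}|/|e_i|^{s-1}$.

Put $\beta=-p^{-n}\log(cL)>0$. The inequality $a_i\ge\beta p^i$ holds for $i\le n$, since $|e_i|\le L$. If it holds up to an index $i\ge n$, then (9) and (5) give

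$$a_{i+1}\ge\beta\Big(s\sum_{j=0}^n p^{i-j}-p^{i-k}\Big)\ge\beta\Big(s\sum_{j=0}^n p^{i-j}-p^{i}\Big)=\beta p^{i+1}.$$

It therefore holds for all $i$, and this is (8). □

The following remarks concern only the hypotheses.

**Remark 1.** The condition on $L$ makes explicit the requirement in [1] that $L$ be sufficiently small. If $x_i\to\alpha$ is known beforehand, the rates follow without this condition, by applying Theorem 2 to a tail of the sequence.

Otherwise, some dependence of $L$ on $B$ is unavoidable. Take $f=x^2/2$, $n=0$, $s=3$, and a smooth $\Phi$ with $\Phi''>0$, $\Phi'(-1)=0$ and $\Phi'(1)=\Phi''(1)=1$. The interpolants $T_i(x)=x_i^2\Phi(x/x_i)+\text{const}$ give $x_{i+1}=-x_i$, however small $x_0\neq0$ is. The coefficients $M_i$, $N_i$ are then periodic, hence bounded.

**Remark 2.** The hypotheses are easy to verify in the usual situation. Suppose that $f''(\alpha)\ne0$, and that the interpolants exist and satisfy $|h^{(r)}|,|h^{(r+1)}|\le K$ on a fixed neighborhood of $\alpha$. For polynomials of degree less than $r$, such a bound is automatic.

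If the nodes lie in $J$, each of $h,\dots,h^{(r-1)}$ has a zero in $J$. Repeated integration gives $|h^{(k)}|\le K(2L)^{r-k}$ on $J$ for $k\le r$. Thus

$$T_i''=f''(\alpha)+O(L)\ \text{ on }J,\qquad T_i'(\alpha\pm L)=\pm Lf''(\alpha)+O(L^2).$$

For small $L$, equation (3) then has exactly one solution in $J$, and by (6) we may take $B=2sK/|f''(\alpha)|$.

**Remark 3.** The induction step does not use $x_{i+1}\in J$, but yields it. For $s\ge2$, inequality (9) also gives $a_{i+1}>\max_j a_{i-j}$, so only the starting points need be assumed distinct. For $s=1$, distinctness has to be assumed throughout, as in [1].

## 3. THE Q-RATE OF CONVERGENCE

Inequality (9) also shows that the Q-rate can differ from $p$ only when convergence is exceptionally fast. The argument is in the spirit of Copson's theorem [5] on sequences dominated by averages of their preceding terms. For general relations between Q- and R-rates, see Potra [9]. Limits of the kind below are studied by Jiao and Gao [6].

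**Theorem 3.** Under the hypotheses of Theorem 2, the limit $\rho=\lim|e_i|^{1/p^i}$ exists and lies in $[0,1)$. If $\rho>0$, the Q- and R-rates both equal $p$.

*Proof.* Put $b_i=a_i/p^i$ and $\beta_m=\min(b_{m-n},\dots,b_m)$. The induction of Theorem 2, started at $m$, gives $b_i\ge\beta_m$ for all $i\ge m-n$. So $\beta_m$ is nondecreasing, with a limit $\beta_\infty\in(0,\infty]$. We claim that $b_m\to\beta_\infty$. This is clear if $\beta_\infty=\infty$, so let $\beta_\infty$ be finite.

Fix $m$, and put $z_i=a_i-\beta_mp^i\ge0$ for $i\ge m-n$. By (9) and (5),

$$z_{i+1}\ge\Big(s\sum_{j=0}^n z_{i-j}-z_{i-k}\Big)+\beta_m(p^i-p^{i-k})\qquad(i\ge m),$$

and both terms on the right are nonnegative.

If $s\ge2$, it follows that $z_{i+1}\ge z_i$. If $s=1$, then $n\ge2$. For $j\in\{1,2\}$ and $i\ge m+1$, we then have $z_{i+1}\ge z_{i-j}$ when $k\ne j$, and $z_{i+1}\ge\beta_m(p-1)p^m$ when $k=j$. Every integer greater than 1 is a sum of twos and threes, so for every $s$ we obtain

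$$z_i\ge\min\{z_m,\ \beta_m(p-1)p^m\}\qquad(i\ge m+2).$$

Dividing by $p^i$ for $m+2\le i\le m+n+2$ gives

$$\beta_{m+n+2}-\beta_m\ge p^{-n-2}\min\{b_m-\beta_m,\ (p-1)\beta_m\}.$$

As $m\to\infty$, the left side tends to 0, while $(p-1)\beta_m$ has a positive limit. Hence $b_m-\beta_m\to0$, which proves the claim.

Thus $\rho=\exp(-\beta_\infty)$. If $\rho>0$, then $\log|e_i|\sim p^i\log\rho$, and so $\log|e_{i+1}|/\log|e_i|\to p$. These two relations give the R-rate and the Q-rate respectively. □

The nondegenerate case considered in [1, 11, 12] is that in which

$$A_i=\frac{e_{i+1}}{e_i^{s-1}\prod_{j=1}^n e_{i-j}^s} \tag{10}$$

has a nonzero limit. For the Q-rate, a lower bound is enough.

**Corollary.** Under the hypotheses of Theorem 2, if $\liminf|A_i|>0$, then the Q- and R-rates equal $p$.

*Proof.* No $A_i$ vanishes, so $|A_i|\ge d^{r-2}$ for some $d>0$ and all $i$. The numbers $a_i'=-\log(d|e_i|)$ then satisfy $a'_{i+1}\le s\sum_{j=0}^n a'_{i-j}-a'_i$. By (5) and induction, $a_i'\le\gamma p^i$, where $\gamma=\max_{j\le n}a_j'/p^j$. Hence $\rho\ge\exp(-\gamma)>0$. □

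**Remark 4.** For $s\ge2$, inequality (9) gives $e_{i+1}/e_i\to0$, and then $A_i-M_i\to0$ by (7). So it suffices that $\liminf|M_i|>0$. By (6) and Remark 2, this holds for polynomial interpolation whenever $f''(\alpha)f^{(r)}(\alpha)\ne0$.

## 4. A CLASS OF COUNTEREXAMPLES

In [1], the Q-rate is inferred from an upper bound on $|A_i|$ alone. The difficulty is already visible for $n=1$, where $p=s$. By (10), the quotients $D_i=|e_{i+1}|/|e_i|^p$ satisfy $D_iD_{i-1}=|A_i|$, and a bound on this product does not bound its factors.

Put $\sigma=\max(1,s-1)$. Theorem 2 guarantees Q-rate at least $\sigma$. For $n\ge1$ we have $\sigma<p$, since $p>1$ and $p=s-1+s\sum_{j=1}^np^{-j}$. We show that the value $\sigma$ occurs. The construction prescribes alternately fast and slow steps and realizes them with cutoff functions. Liu, Li and Wen [7] use this strategy for the BFGS method, continuing work of Yuan [14].

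**Theorem 4.** Let $n\ge1$ and $r\ge3$. There is an $f\in C^\infty(\mathbb R)$, with $f'(0)=0$ and $\frac12\le f''\le\frac32$, for which interpolation by polynomials of degree less than $r$ generates a sequence converging to 0 with Q-rate $\sigma<p$. The tails of this sequence satisfy the hypotheses of Theorem 2, with a fixed $B$ and arbitrarily small $L$.

*Proof.* We construct the iterates, then the interpolants, and finally $f$.

*The iterates.* Let $x_2=\frac12$, and for $i\ge2$ put

$$x_{i+1}=x_i^{\sigma+1/i}\quad(i\text{ even}),\qquad x_{i+1}=x_i^{\,i^2}\quad(i\text{ odd}).$$

This sequence decreases strictly to 0 and has Q-rate $\sigma$. For all large $i$,

$$x_{i+1}\le x_i^\sigma\,x_{i-1}^{\,i-2}\le x_i/2. \tag{11}$$

Indeed, $x_{i+1}/x_i^\sigma$ equals $x_{i-1}^{(i-1)^2/i}$ for even $i$, and $x_i^{\,i^2-\sigma}$ for odd $i$. The run will start from $x_{m-n},\dots,x_m$, with $m$ large.

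*The interpolants.* Let $T_m(x)=\frac12(x-x_{m+1})^2$, and for $i\ge m$ put

$$V_i(x)=\prod_{j=0}^{n-1}(x-x_{i-j})^s,\qquad \lambda_i=-\frac{T_i'(x_{i+2})}{V_i'(x_{i+2})},\qquad T_{i+1}=T_i+\lambda_iV_i.$$

All zeros of $V_i$ are at least $2x_{i+2}$, so

$$|V_i'(x_{i+2})|\ge\frac{|V_i(x_{i+2})|}{x_i-x_{i+2}}\ge2^{-r}x_i^{s-1}x_{i-1}^{\,r}>0.$$

Each $T_i$ is thus well defined, has degree less than $r$, and satisfies (3).

If $|T_i''-1|\le\frac12$ on $[-1,1]$, then $|T_i'(x_{i+2})|\le2x_{i+1}$, and (11) gives

$$|\lambda_i|\le2^{r+1}x_{i-1}^{\,i-r-2}\le2^{2r+3-i}. \tag{12}$$

The $V_i''$ are uniformly bounded on $[-1,1]$, and $\sum_{i\ge m}2^{-i}\to0$ as $m\to\infty$. For large $m$, induction therefore gives both $|T_i''-1|\le\frac12$ on $[-1,1]$ and (12), for all $i\ge m$.

*The function.* Take $\chi\in C^\infty(\mathbb R)$ equal to 1 on $[-\frac13,\frac13]$ and to 0 outside $[-\frac12,\frac12]$. Put $\chi_i(x)=\chi(x/x_{i-1})$ and

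$$f=T_m+\sum_{i\ge m}\lambda_i\chi_iV_i.$$

By (12), the $k$th derivative of the $i$th term is bounded by $C_kx_{i-1}^{\,i-r-2-k}$, with $C_k$ independent of $i$ and $m$. Since $x_{i-1}\le\frac12$, the series converges uniformly together with all its derivatives. So $f\in C^\infty$, and $|f''-1|\le\frac12$ if $m$ is large. Each $\chi_i$ equals 1 near 0, and $|T_i'(0)|\le2x_{i+1}$. Hence $f'(0)=\lim T_i'(0)=0$.

*The interpolation equations.* For $l\ge m$,

$$f-T_l=\sum_{m\le i<l}\lambda_i(\chi_i-1)V_i+\sum_{i\ge l}\lambda_i\chi_iV_i.$$

Let $l-n\le\nu\le l$. Every term vanishes to order $s$ at $x_\nu$:

- In the first sum, if $\nu>i$, then $x_\nu\le x_{i-1}/4$, so $\chi_i=1$ near $x_\nu$. Otherwise $i-n+1\le\nu\le i$, and $x_\nu$ is an $s$-fold zero of $V_i$.
- In the second sum, if $\nu<i$, then $\chi_i=0$ near $x_\nu$. Otherwise $\nu=i$, and $x_\nu$ is again an $s$-fold zero of $V_i$.

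So $T_l$ is the polynomial determined by (2), and $x_{l+1}$ is its only stationary point in $[-1,1]$.

Finally, $T_l^{(r)}=0$ and $T_l''\ge\frac12$ on $[-1,1]$. By (6), $M_l$ and $N_l$ are bounded in terms of $f$ alone. The tail beginning at $x_{l-n}$ lies in $J$ with $L=x_{l-n}$, which tends to 0. □

For example, both the Cubic Fit ($p=2$) and the Quadratic Fit ($p\approx1.32$) can have Q-rate 1 on a smooth, strongly convex function.

## 5. CONCLUDING REMARKS

The principal conclusion of Barzilai and Ben-Tal stands when it is read as a statement on the R-rate. As long as $M_i$ and $N_i$ are bounded, the local guarantee $p$ depends on the data interpolated and not on the family used. The proof of Theorem 2 never refers to that family, which may therefore change at every step.

Under the same hypotheses, the best guarantee on the Q-rate is $\max(1,s-1)$ when $n\ge1$. A Q-rate below $p$ does not signal slow convergence, however. By Theorem 3, it occurs only if the errors are eventually smaller than $\varepsilon^{p^i}$ for every $\varepsilon>0$.
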